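\documentclass[a4paper,10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\lb}{\bar\ell}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\Large\bf Adaptive Growth of Randomized Neural Networks for PDEs:\\ Instance Optimality and Sharp Nonlinear Rates
\end{center}
\begin{center}
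Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.}
Randomized neural networks (RaNNs) reduce a linear partial differential equation (PDE) to a linear least-squares problem. Dang, Wang and Jiang proved that such solvers converge, and left open the convergence order of adaptively grown networks. The sharp rates obtained since then concern neurons chosen independently of the solution, and are therefore limited by Kolmogorov widths. We give a residual-driven growth rule that passes this limit. It uses Gaussian-localized random neurons, i.i.d.\ collocation points and ridge regression. It needs neither pruning nor prior information on the solution. For every solution in $H^s$, the error after $O(m)$ growth steps is bounded, up to a constant and a sampling term, by the penalized approximation error of the best admissible architecture of size $m$. For solutions in the Besov space $B^r_{\tau,\infty}$, with $\tau\le2$ and $a=r-s-d(1/\tau-1/2)>0$, the computed network with $M$ neurons and $N$ collocation points has $H^s$ error $O(M^{-(r-s)/d}+(N/\log N)^{-a/d})$, up to any prescribed order. Both exponents are optimal. On the same class, no non-adaptive RaNN converges faster than $M^{-a/d}$, and for $d\ge2$ no fully trained shallow network converges faster than $M^{-a/(d-1)}$.
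\end{quote}

\section{Introduction}

Solutions of partial differential equations (PDEs) are often smooth on most of the domain and singular or sharply peaked on a small part of it. Adaptive wavelet and finite element methods exploit this structure, and they provably attain the rates of nonlinear approximation (\cite{CDD,Stevenson,DKS}). Multiscale Gaussians and deep networks have comparable approximation power (\cite{KP,HR,Suzuki}). These results, however, either construct the network from the known target or assume that a nonconvex training problem has been solved.

Randomized neural networks (RaNNs, \cite{IP}) avoid nonconvex training by sampling the inner parameters and fitting only the output layer. They are widely used for PDEs (\cite{DongLi,RFM}). Dang, Wang and Jiang (\cite{DWJ}) introduced the adaptive-growth RaNN (AG-RaNN), in which the residual guides the addition of neurons, including neurons localized by a Gaussian factor. Their convergence theorem assumes a graph norm equivalence in $H^s(D)$ and a solution $u^*\in H^{s+\varepsilon}(D)$. It states that some width and some sample sizes give any prescribed accuracy with high probability. The theorem has no rate, its parameter box and coefficient bound depend on $u^*$, and it treats a shallow network that does not grow. The convergence order of the adaptive procedure is posed there as an open problem.

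Much is now known about rates for fixed features. The order $M^{-(r-s)/d}$ for approximating $H^r$ functions in $H^s$ with $M$ neurons is attained by prescribed ReLU$^k$ neurons, in a restricted range of $r$, and by prescribed analytic neurons (\cite{LiuMaoXu,LiMaoXu}). Fu and Wang (\cite{FuWang}) obtain it for random sigmoidal neurons up to a logarithm. Ming and Yu (\cite{MingYu}) prove spectral and algebraic rates for random Fourier features. Chen, Luo and Peng (\cite{CLP}) give upper and lower bounds for both the feature error and the collocation error. In all these results the trial space does not respond to the individual solution, so the error cannot fall below the Kolmogorov width of the solution class.

For adaptive RaNNs the theory is less complete. Bi and Deng (\cite{BiDeng}) rescale random neurons on an adaptively refined partition; their rates concern non-adaptive approximation, and the adaptive loop is studied numerically. Yang and Wang (\cite{YangWang}) prove residual reduction and a conditional finite-horizon estimate for block enrichment, and leave finite-sample consistency for data-dependent trial spaces to future work. Greedy training (\cite{Siegel}) has rates for shallow networks on variation classes.

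In this work we analyze a variant of AG-RaNN in full, from the random draws to the computed solution. We keep the Gaussian localization and the comparison of the residual with candidate functions. We replace the heuristic growth rules of \cite{DWJ} by one randomized rule.

\medskip\noindent\textbf{Main contributions.}
\begin{itemize}
\item We prove an instance optimality estimate for every $u^*\in H^s(D)$ (Theorem~\ref{thm:main}). Convergence follows with no extra regularity, no coefficient constraint, and a parameter box that is independent of $u^*$. Fractional boundary norms, which the Dirichlet problem requires, are covered using point values only.

\item For $u^*\in B^r_{\tau,\infty}(D)$, $0<\tau\le2$, and a fixed confidence level, the computed network satisfies
\begin{equation}\label{eq:intro}
\|u-u^*\|_{s,D}\lesssim M^{-(r-s)/d}+\Big(\frac{\log N}{N}\Big)^{a/d},\qquad a:=r-s-d\Big(\frac1\tau-\frac12\Big)>0 .
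\end{equation}
The algorithm does not use $r$ or $\tau$. A parameter $\kappa$, which acts like a polynomial degree, must exceed $r-s+d/2$.

\item Both exponents in \eqref{eq:intro} are optimal. Adaptivity is necessary for every $\tau<2$. When $a<(1-1/d)(r-s)$, it is also necessary to leave the class of shallow networks (Theorem~\ref{thm:lower}). For example, take $d=s=2$, $r=5$ and $\tau=2/3$. Our rate in $M$ is $M^{-3/2}$. A fully trained shallow network achieves at best $M^{-1}$, and a non-adaptive RaNN of any depth at best $M^{-1/2}$.
\end{itemize}

Several tools are borrowed. We pass from smooth atoms to neurons by the perturbation method of Kyriazis and Petrushev (\cite{KP}), using almost diagonal matrices (\cite{FJ}) and envelopes similar to frequency envelopes (\cite{Tao}). The count of successful random steps follows the analysis of adaptive sampling for $k$-means (\cite{ADK}). The algorithm is related to reweighted least squares (\cite{DDFG}) and to amplitude-driven feature sampling (\cite{Kammonen}), and its boundary loss follows the consistency principle of \cite{BDPS}. The main new step is to show that, although the neurons are random and redundant, each growth step moves toward any substantially better architecture with probability bounded below.

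Section~\ref{sec:nn} defines the networks, and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:analysis} contains the error analysis and the lower bounds. Section~\ref{sec:sum} summarizes the results and their limitations.

\section{Localized Randomized Neural Networks}\label{sec:nn}

Let $D\subset(0,1)^d$ be a Lipschitz domain, and let $\|\cdot\|_{i,D}$ denote the norm of $H^i(D)$. Fix integers $s\ge1$, $\kappa>d/2$ and $J\ge1$, and put
\[
k=s+\kappa,\qquad K=k+d,\qquad h=2^{-J}.
\]
Constants, including those in $\lesssim$ and $\simeq$, may depend on $D$, $s$, $\kappa$, the activation, the parameter box, the operators of the PDE, and the Besov indices when these occur. They do not depend on $u^*$, $J$, the network size, the sample sizes or the confidence level.

\subsection{Localized Neurons}

\begin{assumption}[Activation]\label{as:act}
The parameter box is $\Theta=[-r_0,r_0]^{d+1}$ with $r_0>0$. The function $\rho\in C^\infty(\R)$ is not a polynomial on $[-r_0,r_0]$, and each of its derivatives grows at most polynomially.
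\end{assumption}

The tanh, logistic, Gaussian and sine activations satisfy this for every $r_0$. For $\theta=(w,b)\in\Theta$ let
\[
\phi_\theta(y)=e^{-|y|^2/2}\rho(w^\top y+b).
\]
Draw $\theta_1,\dots,\theta_n$ independently and uniformly from $\Theta$, and set $Fz=n^{-1/2}\sum_{i=1}^nz_i\phi_{\theta_i}$ for $z\in\R^n$. The network consists of shifted and dilated copies of this random block.

Let $\cD_j$ be the set of closed dyadic cubes $Q$ of side $h_Q=2^{-j}$ whose concentric triple $3Q$ meets $D$. Write $j(Q)=j$ for the level and $x_Q$ for the center, and let $\cD=\bigcup_{j\ge0}\cD_j$. Then $\#\cD_j\le3^d2^{jd}$, and the parent of a cube of positive level in $\cD$ is again in $\cD$. The set $\cD_0$ consists of $[0,1]^d$ and the unit cubes touching it. Two cubes are \emph{neighbors} if they have the same level and touch. For output coefficients $\alpha=(\alpha_Q)_{Q\in\cD}$ with $\alpha_Q\in\R^n$, the network is
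\[
S\alpha=\sum_{Q\in\cD}(F\alpha_Q)^{[Q]},\qquad\text{where}\quad \varphi^{[Q]}(x)=h_Q^{s-d/2}\varphi\Big(\frac{x-x_Q}{h_Q}\Big).
\]
The cubes only index centers and scales. They are not fitted to $\partial D$.

\subsection{Admissible Architectures}

Put $\lb(Q)=(J-j(Q))_+$. An \emph{allocation} is an integer-valued function $\ell$ on $\cD$ with $0\le\ell\le\lb$ and
\begin{equation}\label{eq:adm}
\ell(Q')\ge\ell(Q)\ \text{ if $Q'$ is the parent of $Q$},\qquad
\ell(Q')\ge\ell(Q)-1\ \text{ if $Q'$ is a child or neighbor of $Q$}.
\end{equation}
Both $0$ and $\lb$ are allocations, and \eqref{eq:adm} is preserved by pointwise maxima and minima. Cubes with $j(Q)<J$ are called \emph{candidates}, and cubes with $\ell(Q)\ge1$ are \emph{active}. The \emph{size} of $\ell$ is $|\ell|=\sum_Q\ell(Q)$, so the active cubes carry at most $n|\ell|$ neurons. An allocation also defines a ridge penalty,
\[
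\|\alpha\|_{(\ell)}^2=\sum_Q\omega_Q^{-2}|\alpha_Q|^2,\qquad \omega_Q=2^{\kappa\ell(Q)} .
\]
Thus $\|\cdot\|_{(0)}$ is the unweighted norm, and $\|\cdot\|_{(\lb)}\le\|\cdot\|_{(\ell)}\le\|\cdot\|_{(0)}$.

We measure how well an architecture suits $u^*\in H^s(D)$ by
\[
E(\ell)=\inf\big\{\|u^*-S\beta\|_{s,D}+\|\beta\|_{(\ell)}:\ \beta\text{ is supported on the active cubes of }\ell\big\}.
\]
The best value at size $m$ is $\sigma_m=\min_{|\ell|\le m}E(\ell)$. The best value without a size limit is $\sigma_\infty=E(\lb)$.

\section{Adaptive-Growth RaNN}\label{sec:alg}

Let $u^*\in H^s(D)$ solve
\[
\cG u^*=f\ \text{ in }D,\qquad \cB u^*=g\ \text{ on }\Gamma\subset\partial D .
\]
Here $\cG$ and $\cB$ are linear differential operators with bounded measurable coefficients. The order of $\cG$ is at most $s$, the order of $\cB$ is $\mu\le s-1$, and $\Gamma$ has positive surface measure.

\begin{assumption}[Graph norm equivalence]\label{as:graph}
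For all $v\in H^s(D)$,
\[
C_L\|v\|_{s,D}^2\le\|\cG v\|_{0,D}^2+\|\cB v\|_Z^2\le C_U\|v\|_{s,D}^2,
\]
where $C_L,C_U>0$ and one of the following holds.
\begin{itemize}
\item[\rm(I)] $Z=L^2(\Gamma)$.
\item[\rm(II)] $Z=H^\nu(\Gamma)$ with $\nu=s-\mu-\frac12$, where $d\ge2$, $\Gamma=\partial D$ is smooth, and $\cB$ has coefficients in $C_c^\infty(\R^d)$.
\end{itemize}
\end{assumption}

Case (I) is the setting of the statistical estimate in \cite{DWJ}. Case (II) includes the Dirichlet problem for the Poisson equation, with $s=2$ and $\nu=3/2$.

\subsection{Empirical Loss}

Draw $N^I$ points $x_i^I$ uniformly from $D$ and $N^B$ points $x_i^B$ uniformly from $\Gamma$, independently of each other and of the $\theta_i$. Write
\[
|z|_I^2=\frac{|D|}{N^I}\sum_iz(x_i^I)^2,\qquad |z|_B^2=\frac{|\Gamma|}{N^B}\sum_iz(x_i^B)^2 .
\]
In case (I) let $[z]=|z|_B$. In case (II) let
\begin{equation}\label{eq:bnorm}
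[z]^2=\min_{y\in H^{k-\mu}(\R^d)}\Big\{\|y\|_{s-\mu,\R^d}^2+h^{2\kappa}\|y\|_{k-\mu,\R^d}^2+h^{-2\nu}|z-y|_B^2\Big\}.
\end{equation}
This is the quadratic form in the values $z(x_i^B)$ with matrix $(\mathsf K+h^{2\nu}N^B|\Gamma|^{-1}\mathrm{Id})^{-1}$, where $\mathsf K$ is the Gram matrix of the reproducing kernel defined by the first two terms. The empirical loss is
\[
\widehat\cL(v)=|\cG v-f|_I^2+[\cB v-g]^2=\|\hA(v-u^*)\|^2 .
\]
Here $\hA v$ is the vector of sampled values of $\cG v$ and $\cB v$, with the inner product given by this quadratic form. In particular, $\hA u^*$ is the data vector.

\subsection{Growth Strategy}

Start from $\ell_0=0$. For $t=0,1,2,\dots$ perform the following steps, with the weights $\omega_Q$ of $\ell_t$.
\begin{enumerate}
\item \textbf{Solve.} Let $\alpha^t$ minimize $\widehat\cL(S\alpha)+\|\alpha\|_{(\ell_t)}^2$ over all $\alpha$ supported on the active cubes. Put $u_t=S\alpha^t$, and denote the minimum by $e_t^2$.
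\item \textbf{Score.} For each candidate $Q$ compute $g_Q=-\frac12\nabla_{\alpha_Q}\widehat\cL(S\alpha)|_{\alpha=\alpha^t}$ and $\eta_Q=\omega_Q|g_Q|$. The vector $g_Q$ lists the correlations of the residual with the neurons at $Q$.
\item \textbf{Sample.} Among the cubes with $\ell_t(Q)<\lb(Q)$, draw one with probability proportional to $\eta_Q^2$. If none has a positive score, set $\ell_{t+1}=\ell_t$ and skip Step 4.
\item \textbf{Grow.} Starting from the sampled cube, move as long as possible either to the parent, if it has the same value of $\ell_t$, or to a child or neighbor with a smaller value. Increase $\ell_t$ by one at the final cube to obtain $\ell_{t+1}$.
\end{enumerate}
Each step adds one block of neurons or relaxes the penalty on an existing block. Hence $u_t$ has at most $nt$ neurons, and $e_t$ is nonincreasing.

\begin{lemma}\label{lem:walk}
Step 4 terminates and produces an allocation. If $\ell^*$ is any allocation and $\ell_t<\ell^*$ at the sampled cube, then $\ell_t<\ell^*$ at the final cube.
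\end{lemma}

\begin{proof}
Each move decreases $(\ell_t(Q),j(Q))$ lexicographically, so the walk stops. By \eqref{eq:adm} for $\ell^*$, no move decreases $\ell^*-\ell_t$. This proves the second claim, and the choice $\ell^*=\lb$ gives $\ell_{t+1}\le\lb$. At the final cube $Q$, the parent (if any) has value at least $\ell_t(Q)+1$, and all children and neighbors have value at least $\ell_t(Q)$. The increment therefore preserves \eqref{eq:adm}.
\end{proof}

\section{Numerical Analysis}\label{sec:analysis}

Assumptions \ref{as:act} and \ref{as:graph} hold throughout this section, and $\delta\in(0,1)$. We treat the approximation, statistical and growth components in turn, and then combine them. All constants are uniform over allocations. Besov spaces on $D$ are defined by restriction from $\R^d$, and their indices always satisfy
\begin{equation}\label{eq:range}
0<\tau\le2,\qquad a=r-s-d\Big(\frac1\tau-\frac12\Big)>0,\qquad r-s<\kappa-\frac d2 .
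\end{equation}
The last condition is equivalent to $a+d/\tau<\kappa$.

\subsection{Approximation Error}

Our aim is a single expansion of $u^*$ in the random neurons that is nearly best for all allocations at once. For $Q,Q'\in\cD$ define
\[
\Delta(Q,Q')=\max\Big\{1,\ \frac{h_Q+h_{Q'}+2|x_Q-x_{Q'}|_\infty}{2h_Q}\Big\}.
\]

\begin{lemma}\label{lem:delta}
{\rm(a)} Replacing $Q$ by its parent does not increase $\Delta(Q,Q')$. Replacing $Q$ by a child or neighbor at most doubles it.

{\rm(b)} For every allocation, $\omega_{Q'}\le(8\Delta(Q,Q'))^\kappa\,\omega_Q$.
\end{lemma}

\begin{proof}
(a) The three replacements move the center by $h_Q/2$, $h_Q/4$ and $h_Q$ in the maximum norm. If the fraction in the definition equals $x$, it becomes at most $(x+1)/2$, $2x$ and $x+1$, respectively.

(b) Let $i$ be the largest integer in $[0,\min\{j(Q),j(Q')\}]$ with $2^{-i}\ge|x_Q-x_{Q'}|_\infty$, or $i=0$ if there is none. The ancestors $A,A'\in\cD_i$ of $Q,Q'$ coincide, are neighbors, or have the common neighbor $[0,1]^d$. By \eqref{eq:adm},
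\[
\ell(Q')\le\ell(A')\le\ell(A)+2\le\ell(Q)+j(Q)-i+2 .
\]
Also $2^{-i}\le\max\{h_Q,h_{Q'},2|x_Q-x_{Q'}|_\infty\}\le2h_Q\Delta(Q,Q')$. Hence $j(Q)-i\le1+\log_2\Delta(Q,Q')$.
\end{proof}

Let $\cX$ be the Banach space of functions in $C^K(\R^d)$ with
\[
\|\varphi\|_*=\max_{|\gamma|\le K}\sup_y\,(1+|y|)^K|\partial^\gamma\varphi(y)|<\infty .
\]
For a sequence $\varphi=(\varphi_Q)$ in $\cX$ we put $T\varphi=\sum_Q\varphi_Q^{[Q]}$ and $\|\varphi\|_{(\ell)}^2=\sum_Q\omega_Q^{-2}\|\varphi_Q\|_*^2$. All sequences are assumed square summable. Maps between coefficient spaces act on sequences entrywise, so $S=TF$. By the Cauchy--Schwarz inequality, $\|Fz\|_*\lesssim|z|$ for every draw of the $\theta_i$. Thus each bound for $T$ below also holds for $S$.

\begin{lemma}[Synthesis]\label{lem:syn}
We have $\|T\varphi\|_{s,\R^d}\lesssim\|\varphi\|_{(0)}$. If $\varphi$ is supported on the candidates, then also $h^\kappa\|T\varphi\|_{k,\R^d}\lesssim\|\varphi\|_{(\lb)}$.
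\end{lemma}

\begin{proof}
Let $v_j=\sum_{Q\in\cD_j}\varphi_Q^{[Q]}$ and $b_j^2=\sum_{Q\in\cD_j}\|\varphi_Q\|_*^2$. The sum $\sum_{Q\in\cD_j}(1+2^j|x-x_Q|)^{-K}$ is uniformly bounded. Cauchy--Schwarz therefore gives $\|v_j\|_{i,\R^d}\lesssim2^{j(i-s)}b_j$ for $0\le i\le K$. For $i\in\{s,k\}$ and $j\le j'$,
\[
|\langle v_j,v_{j'}\rangle_{H^i}|\le\|v_j\|_{i+1,\R^d}\|v_{j'}\|_{i-1,\R^d}\lesssim2^{j-j'}\big(2^{j(i-s)}b_j\big)\big(2^{j'(i-s)}b_{j'}\big).
\]
Summation gives $\|T\varphi\|_{i,\R^d}^2\lesssim\sum_j4^{j(i-s)}b_j^2$, which contains both claims.
\end{proof}

We use the description of Besov spaces by local oscillations (\cite[Theorem 3.5.1]{Triebel}). Let $\mathrm{osc}\,v(x,\varrho)$ be the infimum, over polynomials $p$ of degree less than $K$, of the mean of $|v-p|$ on the ball $B(x,\varrho)$. If $d(1/\tau-1)_+<r<K$, then
\begin{equation}\label{eq:osc}
\Big\|\big(2^{jr}\|\mathrm{osc}\,v(\cdot,2^{-j})\|_{L^\tau(\R^d)}\big)_{j\ge1}\Big\|_{\ell^q}\lesssim\|v\|_{B^r_{\tau,q}(\R^d)} .
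\end{equation}

\begin{lemma}[Analysis]\label{lem:ana}
There are a finite-dimensional space $\cE\subset C_c^\infty(\R^d)$ and bounded linear maps $\Lambda_Q:L^2(D)\to\cE$, independent of $J$, with the following properties. For $v\in H^s(D)$, the sequence $\Lambda v=(\Lambda_Qv)$ satisfies $T\Lambda v=v$ on $D$, and
\begin{align}
\|\Lambda v\|_{(0)}&\lesssim\|v\|_{s,D},\label{eq:ana1}\\
\Big(\sum_{Q\in\cD_j}\|\Lambda_Qv\|_*^\tau\Big)^{1/\tau}&\lesssim2^{-ja}\|v\|_{B^r_{\tau,\infty}(D)}.\label{eq:ana2}
\end{align}
For every allocation $\ell$ and every sequence $\varphi$ in $\cX$,
\begin{equation}\label{eq:ana3}
\|\Lambda T\varphi\|_{(\ell)}\lesssim\|\varphi\|_{(\ell)} .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.} Since $D$ is Lipschitz, $D\cap5Q$ contains a ball of radius $\simeq h_Q$ for every $Q\in\cD$. Let $\Pi_Qv$ be the $L^2$ projection of $v$, on this ball, onto the polynomials of degree less than $K$. Choose $\chi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one, and let $\chi_Q=\chi((\cdot-x_Q)/h_Q)$. Then $\sum_{Q\in\cD_j}\chi_Q=1$ on $D$. Define $\Lambda_Qv$ by
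\[
(\Lambda_Qv)^{[Q]}=\begin{cases}\chi_Q\Pi_Qv,&j(Q)=0,\\[2pt] \sum_{Q'\in\cD_{j(Q)-1}}\chi_Q\chi_{Q'}(\Pi_Qv-\Pi_{Q'}v),&j(Q)\ge1.\end{cases}
\]
All $\Lambda_Qv$ lie in the span $\cE$ of the functions $y^\gamma\chi(y)$ and $y^\gamma\chi(y)\chi((y-z)/2)$, where $|\gamma|<K$, $z\in(\mathbb Z+\frac12)^d$ and $|z|_\infty<3$.

On $D$, the terms of levels at most $j$ telescope to $v_j=\sum_{Q\in\cD_j}\chi_Q\Pi_Qv$. Extending $v$ and applying Poincar\'e's inequality on the cubes $5Q$ gives $\|v-v_j\|_{0,D}\lesssim2^{-j}\|v\|_{1,D}$. Hence $T\Lambda v=v$.

\emph{Coefficient bounds.} The balls involved in $\Lambda_Q$ lie in $D\cap16Q$, and the projections reproduce polynomials. Scaling therefore gives
\begin{equation}\label{eq:local}
\|\Lambda_Qv\|_*\lesssim h_Q^{-s-d/2}\|v-p\|_{L^1(D\cap16Q)}
\end{equation}
for every polynomial $p$ of degree less than $K$, with $p=0$ when $j(Q)=0$. For any extension of $v$ and $j(Q)\ge1$, it follows that $\|\Lambda_Qv\|_*\lesssim h_Q^{d/2-s}\inf_{x\in Q}\mathrm{osc}\,v(x,Ch_Q)$, where $C$ is a fixed power of two. Thus
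\[
\Big(\sum_{Q\in\cD_j}\|\Lambda_Qv\|_*^\tau\Big)^{1/\tau}\lesssim2^{j(s-d/2+d/\tau)}\|\mathrm{osc}\,v(\cdot,C2^{-j})\|_{L^\tau}.
\]
Now \eqref{eq:osc}, applied to $H^s=B^s_{2,2}$ and to $B^r_{\tau,\infty}$, gives \eqref{eq:ana1} and \eqref{eq:ana2}. The finitely many cubes with $Ch_Q\ge1$ are covered by \eqref{eq:local} with $p=0$.

\emph{Weighted bound.} Fix $Q,Q'\in\cD$ and $\psi\in\cX$ with $\|\psi\|_*\le1$. Put
\[
i=|j(Q)-j(Q')|,\qquad X=1+\frac{|x_Q-x_{Q'}|}{\max\{h_Q,h_{Q'}\}} .
\]
If $h_Q\le h_{Q'}$, apply \eqref{eq:local} with the Taylor polynomial of $\psi^{[Q']}$ at $x_Q$, or with $p=0$ if both levels are zero. This gives
\[
\|\Lambda_Q\psi^{[Q']}\|_*\lesssim2^{-i(K-s+d/2)}X^{-K},\qquad\text{while}\quad\Delta(Q,Q')\le2^iX .
\]
If $h_Q>h_{Q'}$, take $p=0$. Since $K>d$, we have $\int_{16Q}(1+|x-x_{Q'}|/h_{Q'})^{-K}\,dx\lesssim h_{Q'}^dX^{-K}$. This gives
\[
\|\Lambda_Q\psi^{[Q']}\|_*\lesssim2^{-i(s+d/2)}X^{-K},\qquad\text{while}\quad\Delta(Q,Q')\le X .
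\]
By Lemma~\ref{lem:delta}(b) and $K=s+\kappa+d$, in both cases
\[
\frac{\omega_{Q'}}{\omega_Q}\|\Lambda_Q\psi^{[Q']}\|_*\lesssim2^{-i(1+d/2)}X^{-d-1}.
\]
For two fixed levels, the sum of $X^{-d-1}$ over the finer cube is $\lesssim2^{id}$, and the sum over the coarser cube is $\lesssim1$. By Schur's test, this block of the majorizing matrix has norm $\lesssim2^{-i}$. Summing over the level difference proves \eqref{eq:ana3}.
\end{proof}

The random block only has to approximate the fixed space $\cE$ to a fixed accuracy. For this we use a neighborhood matching argument like that of \cite{DWJ}.

\begin{lemma}[Random block]\label{lem:block}
For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. If $n\ge C_\varepsilon\log(2/\delta)$, then with probability at least $1-\delta/4$ there is a linear map $P:\cE\to\R^n$ such that
\[
|P\psi|\le C_\varepsilon\|\psi\|_*,\qquad\|\psi-FP\psi\|_*\le\varepsilon\|\psi\|_*\qquad(\psi\in\cE).
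\]
\end{lemma}

\begin{proof}
The map $\theta\mapsto\phi_\theta$ is smooth with values in $\cX$. Difference quotients in $w$ at $w=0$ show that the closed span of the $\phi_\theta$ contains $\rho^{(|\gamma|)}(b)\,y^\gamma e^{-|y|^2/2}$ for all $\gamma$ and $|b|\le r_0$. For each $\gamma$ the first factor is nonzero for some $b$. So the closed span contains all Hermite functions. It contains $\cE$ as well, because Hermite expansions of Schwartz functions converge in the Schwartz topology.

Approximate a basis of $\cE$ by combinations of finitely many $\phi_{\vartheta_1},\dots,\phi_{\vartheta_{n_0}}$, so that the resulting linear map has error at most $\frac\varepsilon2\|\psi\|_*$. Choose neighborhoods $U_l\subset\Theta$ of the $\vartheta_l$ so small that replacing each $\phi_{\vartheta_l}$ by any average of functions $\phi_\theta$, $\theta\in U_l$, adds at most $\frac\varepsilon2\|\psi\|_*$. Let $p_0>0$ be the least probability of these neighborhoods.

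By Chernoff's inequality, with probability at least $1-n_0e^{-p_0n/8}$ each $U_l$ contains $n_l\ge p_0n/2$ of the $\theta_i$. The average of these $n_l$ neurons equals $Fz^l$ with $|z^l|^2=n/n_l\le2/p_0$. Substituting these averages defines $P$.
\end{proof}

\begin{theorem}[Stable representation]\label{thm:rep}
If $n\ge C\log(2/\delta)$, then with probability at least $1-\delta/4$ every $u^*\in H^s(D)$ has a representation $u^*=Sc$ on $D$ such that
\begin{equation}\label{eq:rep}
\|c\|_{(\ell)}\simeq\|\Lambda u^*\|_{(\ell)}\simeq E(\ell)\qquad\text{for all allocations }\ell .
\end{equation}
\end{theorem}

\begin{proof}
Consider $W=\Lambda T(\mathrm{Id}-FP)$ on sequences in $\cE$. By \eqref{eq:ana3}, we can fix $\varepsilon$ in Lemma~\ref{lem:block} so that $W$ has norm at most $1/2$ for every $\|\cdot\|_{(\ell)}$. Put $\psi=\sum_{i\ge0}W^i\Lambda u^*$ and $c=P\psi$. Since $T\Lambda=\mathrm{Id}$, on $D$ we have
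\[
Sc=T\psi-T(\mathrm{Id}-FP)\psi=T(\mathrm{Id}-W)\psi=T\Lambda u^*=u^* .
\]
The Neumann series also gives $\|c\|_{(\ell)}\lesssim\|\Lambda u^*\|_{(\ell)}$. For any $\beta$, \eqref{eq:ana1} and \eqref{eq:ana3} give
\[
\|\Lambda u^*\|_{(\ell)}\le\|\Lambda(u^*-S\beta)\|_{(0)}+\|\Lambda S\beta\|_{(\ell)}\lesssim\|u^*-S\beta\|_{s,D}+\|\beta\|_{(\ell)} .
\]
Hence $\|\Lambda u^*\|_{(\ell)}\lesssim E(\ell)$. Finally, let $\beta$ be the restriction of $c$ to the active cubes. Inactive cubes have $\omega_Q=1$, so Lemma~\ref{lem:syn} gives $E(\ell)\lesssim\|c\|_{(\ell)}$.
\end{proof}

We next bound $\sigma_m$ in terms of Besov regularity, and in terms of networks whose parameters are all free.

\begin{theorem}[Approximation bounds]\label{thm:approx}
On the event of Theorem~\ref{thm:rep}, the following hold for all $m\ge1$.

{\rm(a)} If $\|u^*\|_{B^r_{\tau,\infty}(D)}\le1$, then $\sigma_\infty\lesssim h^a$ and $\sigma_m\lesssim m^{-(r-s)/d}+h^a$.

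{\rm(b)} Let $L\ge1$ be an integer, and let $v=\sum_{i=1}^m\beta_i\varrho_i^{s-d/2}\phi_{\vartheta_i}((\cdot-z_i)/\varrho_i)$ with arbitrary $\beta_i\in\R$, $\vartheta_i\in\Theta$, $z_i\in D$ and $2^{L+1}h\le\varrho_i\le1$. Then
\[
\sigma_{m'}\lesssim\|u^*-v\|_{s,D}+2^{-\kappa L}\sum_i|\beta_i|\qquad\text{for }m'\ge C2^{dL}Jm .
\]
\end{theorem}

\begin{proof}
(a) Let $\lambda_Q=\|\Lambda_Qu^*\|_*$. Since $\tau\le2$ and $a<\kappa$, \eqref{eq:ana2} gives
\[
\|\Lambda u^*\|_{(\lb)}^2\lesssim\sum_j4^{-\kappa(J-j)_+}4^{-ja}\lesssim h^{2a}.
\]
By \eqref{eq:rep}, this bounds $\sigma_\infty$.

Define the envelope $\tilde\lambda_Q=\sup_{Q'}\lambda_{Q'}\Delta(Q,Q')^{-\kappa}\ge\lambda_Q$. For $Q'\in\cD_{j'}$, a lattice sum gives $\sum_{Q\in\cD_j}\Delta(Q,Q')^{-\kappa\tau}\lesssim2^{-(j-j')_+(\kappa\tau-d)}$. As $\kappa\tau-d>a\tau>0$,
\[
\sum_{Q\in\cD_j}\tilde\lambda_Q^\tau\lesssim\sum_{j'}2^{-j'a\tau}2^{-(j-j')_+(\kappa\tau-d)}\lesssim2^{-ja\tau}.
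\]
Define $q<2$ by $1/q=a/d+1/\tau=(r-s)/d+1/2$. For every $\varepsilon>0$ we obtain
\begin{equation}\label{eq:weak}
\#\{Q:\tilde\lambda_Q>\varepsilon\}\lesssim\sum_j\min\{2^{jd},\varepsilon^{-\tau}2^{-ja\tau}\}\lesssim\varepsilon^{-q}.
\end{equation}

Let $\ell^\circ(Q)$ be the least integer $i\ge0$ with $\tilde\lambda_Q\le2^{\kappa i}\varepsilon$. By Lemma~\ref{lem:delta}(a), $\ell^\circ$ satisfies \eqref{eq:adm}, so $\ell=\min\{\ell^\circ,\lb\}$ is an allocation. From \eqref{eq:weak},
\[
|\ell|\lesssim\sum_{i\ge0}(2^{\kappa i}\varepsilon)^{-q}\lesssim\varepsilon^{-q},\qquad
\|\Lambda u^*\|_{(\ell)}^2\le\sum_Q\min\{\tilde\lambda_Q,\varepsilon\}^2+\|\Lambda u^*\|_{(\lb)}^2\lesssim\varepsilon^{2-q}+h^{2a}.
\]
Take $\varepsilon=Cm^{-1/q}$ with $C$ so large that $|\ell|\le m$, and apply \eqref{eq:rep}.

(b) Choose $Q_i\in\cD$ containing $z_i$ with $\varrho_i\le h_{Q_i}<2\varrho_i$. Then $v=T\varphi$, where $\varphi$ is supported on the $Q_i$ and $\sum_Q\|\varphi_Q\|_*\lesssim\sum_i|\beta_i|$. Put
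\[
\ell(Q)=\max_i\lceil L-\log_2\Delta(Q,Q_i)\rceil_+ .
\]
This function satisfies \eqref{eq:adm} by Lemma~\ref{lem:delta}(a). Also $\ell\le\lb$, because $\Delta(Q,Q_i)\ge h_{Q_i}/(2h_Q)\ge2^{L-J+j(Q)}$. On each level, $O(2^{dl})$ cubes satisfy $\Delta(Q,Q_i)<2^l$. Summing over $l\le L$, over the $J$ levels and over $i$ gives $|\ell|\lesssim2^{dL}Jm$. Since $\ell(Q_i)\ge L$, \eqref{eq:ana1} and \eqref{eq:ana3} give
\[
\|\Lambda u^*\|_{(\ell)}\lesssim\|u^*-v\|_{s,D}+2^{-\kappa L}\sum_i|\beta_i| .
\]
Now apply \eqref{eq:rep}.
\end{proof}

\subsection{Statistical Component}

The same collocation points are used to select the architecture and to fit it. We therefore need stability on all of $H^k(D)$. We equip this space with the norm
\[
\tn v^2=\|v\|_{s,D}^2+h^{2\kappa}\|v\|_{k,D}^2 .
\]

\begin{lemma}[Concentration]\label{lem:conc}
Let $y_1,\dots,y_N$ be i.i.d.\ linear functionals on a separable Hilbert space, with $y_i(v)^2\le U\|v\|^2$ and $\dE\,y_i(v)^2\le\|v\|^2$, where $U\ge1$. Let $0<\varepsilon\le1$ and $N\ge C\varepsilon^{-2}U\log(2U/\delta)$. With probability at least $1-\delta/8$,
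\[
\Big|\frac1N\sum_iy_i(v)^2-\dE\,y_1(v)^2\Big|\le\varepsilon\|v\|^2\qquad\text{for all }v .
\]
\end{lemma}

\begin{proof}
We use the intrinsic matrix Bernstein inequality (\cite[Theorem 7.7.1]{Tropp}). It states that independent centered symmetric matrices with $\|X_i\|\le U$ and $\sum_i\dE X_i^2\preceq V$ satisfy
\[
\dP\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-x^2/2}{\|V\|+Ux/3}\Big)\qquad\text{for }x\ge\|V\|^{1/2}+U/3 .
\]
In finite dimension let $\Sigma=\dE\,y_1\otimes y_1$, $X_i=y_i\otimes y_i-\Sigma$ and $V=NU(\Sigma+e\otimes e)$, where $e$ is a unit vector. Then $NU\le\|V\|\le2NU$ and $\operatorname{tr}V\le NU(U+1)$. The choice $x=N\varepsilon$ proves the claim with a constant independent of the dimension. The general case follows by taking an increasing sequence of finite-dimensional subspaces with dense union.
\end{proof}

\begin{theorem}[Stability of the empirical loss]\label{thm:stat}
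Suppose that
\begin{equation}\label{eq:samples}
N^I\ge Ch^{-d}\log\frac2{h\delta},\qquad N^B\ge Ch^{1-d}\log\frac2{h\delta}.
\end{equation}
With probability at least $1-\delta/4$, all $v\in H^k(D)$ satisfy
\begin{equation}\label{eq:stab}
\|\hA v\|\lesssim\tn v,\qquad\|v\|_{s,D}\lesssim\|\hA v\|+h^\kappa\|v\|_{k,D}.
\end{equation}
Moreover, $\dE\|\hA v\|^2\lesssim\|v\|_{s,D}^2$ for each fixed $v\in H^s(D)$.
\end{theorem}

\begin{proof}
We identify $v$ with its Stein extension, which is bounded in $H^s$ and $H^k$ simultaneously. Since $\kappa>d/2$,
\[
\int_{\R^d}\frac{d\xi}{1+|h\xi|^{2\kappa}}\lesssim h^{-d},\qquad\int_{\R^d}\frac{d\xi}{(1+|\xi|^2)(1+|h\xi|^{2\kappa})}\lesssim h^{1-d}.
\]
Fourier inversion and Cauchy--Schwarz then give $|\cG v(x)|^2\lesssim h^{-d}\tn v^2$ and $|\cB v(x)|^2\lesssim h^{1-d}\tn v^2$. For any fixed $\varepsilon>0$, Lemma~\ref{lem:conc} shows that, with probability at least $1-\delta/8$,
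\begin{equation}\label{eq:int}
\big||\cG v|_I^2-\|\cG v\|_{0,D}^2\big|\le\varepsilon\tn v^2\qquad(v\in H^k(D)).
\end{equation}

\emph{Case} (I). The same argument applies to $|\cB v|_B^2$. With $\varepsilon\le C_L/4$, Assumption~\ref{as:graph} gives \eqref{eq:stab}. The bound in expectation holds because the loss is unbiased.

\emph{Case} (II). In local charts, the same Fourier argument gives
\[
\sup_\Gamma|z|^2\lesssim h^{1-d}\big(\|z\|_{0,\Gamma}^2+h^{2(\nu+\kappa)}\|z\|_{\nu+\kappa,\Gamma}^2\big).
\]
Apply Lemma~\ref{lem:conc} with accuracy $1/2$ and the norm in parentheses. With probability at least $1-\delta/8$, every $z\in H^{\nu+\kappa}(\Gamma)$ satisfies $\|z\|_{0,\Gamma}^2\le2|z|_B^2+h^{2(\nu+\kappa)}\|z\|_{\nu+\kappa,\Gamma}^2$. By interpolation,
\[
\|z\|_{\nu,\Gamma}\lesssim h^{-\nu}|z|_B+h^\kappa\|z\|_{\nu+\kappa,\Gamma}.
\]
Use this for $z=\cB v-y$, where $y$ is the minimizer in \eqref{eq:bnorm} for $[\cB v]$. The trace theorem yields
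\[
\|\cB v\|_{\nu,\Gamma}\le\|y\|_{\nu,\Gamma}+\|z\|_{\nu,\Gamma}\lesssim[\cB v]+h^\kappa\|v\|_{k,D}.
\]
Together with \eqref{eq:int} and Assumption~\ref{as:graph}, this proves the second inequality in \eqref{eq:stab}. The first follows from \eqref{eq:int} and the choice $y=\cB v$ in \eqref{eq:bnorm}.

Finally, let $v\in H^s(D)$ and $z=\cB v\in H^{s-\mu}(\R^d)$. Let $y$ be the Fourier truncation of $z$ to $|\xi|\le1/h$. The first two terms in \eqref{eq:bnorm} are $\lesssim\|v\|_{s,D}^2$. For the third, the multiplicative trace inequality gives
\[
\dE|z-y|_B^2=\|z-y\|_{0,\Gamma}^2\lesssim\|z-y\|_{0,\R^d}\|z-y\|_{1,\R^d}\lesssim h^{2\nu}\|v\|_{s,D}^2 .
\]
Since $\dE|\cG v|_I^2=\|\cG v\|_{0,D}^2$, the bound in expectation follows.
\end{proof}

\subsection{Growth Component}

In this subsection we fix a random block and collocation points for which \eqref{eq:rep} and \eqref{eq:stab} hold. Only the draws in Step 3 remain random. Let $c$ be as in Theorem~\ref{thm:rep}, let $c^J$ be its restriction to the candidates, and put
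\[
u^J=Sc^J,\qquad\zeta=\|c\|_{(\lb)}+\|\hA(u^*-u^J)\| .
\]
Lemma~\ref{lem:syn} gives
\begin{equation}\label{eq:tail}
\|u^*-u^J\|_{s,D}+h^\kappa\|u^J\|_{k,D}\lesssim\|c\|_{(\lb)} .
\end{equation}
For a set $\cU$ of candidates, write $\eta(\cU)^2=\sum_{Q\in\cU}\eta_Q^2$. Let $\eta$ denote this quantity for the set of all candidates.

\begin{lemma}\label{lem:est}
There is a constant $C_1\ge1$ such that, at every step $t$,
\begin{align}
\|u_t-u^*\|_{s,D}+\|c\|_{(\ell_t)}&\le C_1(e_t+\zeta),\label{eq:rel}\\
\eta&\le C_1e_t,\label{eq:eff}\\
e_t^2&\le\sum_{j(Q)<J}\eta_Q\frac{|c_Q|}{\omega_Q}+e_t\zeta .\label{eq:dual}
\end{align}
\end{lemma}

\begin{proof}
Let $R=\hA(u^*-u_t)$, so that $e_t^2=\|R\|^2+\|\alpha^t\|_{(\ell_t)}^2$. Since $\ell_t\le\lb$, Lemma~\ref{lem:syn} gives $h^\kappa\|u_t\|_{k,D}\lesssim e_t$. Applying \eqref{eq:stab} to $u_t-u^J$ and using \eqref{eq:tail}, we obtain $\|u_t-u^*\|_{s,D}\lesssim e_t+\zeta$. By \eqref{eq:rep},
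\[
\|c\|_{(\ell_t)}\lesssim E(\ell_t)\le\|u^*-u_t\|_{s,D}+\|\alpha^t\|_{(\ell_t)}\lesssim e_t+\zeta .
\]
This proves \eqref{eq:rel}.

For $\beta$ supported on the candidates we have $\sum_Qg_Q\cdot\beta_Q=\langle R,\hA S\beta\rangle$. By \eqref{eq:stab} and Lemma~\ref{lem:syn}, $\|\hA S\beta\|\lesssim\|\beta\|_{(0)}$. Hence $\sum_Q|g_Q|^2\lesssim\|R\|^2$. On active cubes the normal equations read $\alpha_Q^t=\omega_Q^2g_Q$, so $\eta_Q=|\alpha_Q^t|/\omega_Q$. On inactive cubes $\eta_Q=|g_Q|$. This proves \eqref{eq:eff}.

The normal equations also give $\langle R,\hA u_t\rangle=\|\alpha^t\|_{(\ell_t)}^2$. Therefore
\[
e_t^2=\langle R,\hA u^*\rangle=\sum_{j(Q)<J}g_Q\cdot c_Q+\langle R,\hA(u^*-u^J)\rangle,
\]
which implies \eqref{eq:dual}.
\end{proof}

\begin{theorem}[Progress of the growth rule]\label{thm:growth}
Let $\ell^*$ be an allocation, and put $e^*=2C_1(\|c\|_{(\ell^*)}+\zeta)$ and $p=(2C_1)^{-4}$. Then
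\[
\dP(e_t>e^*)\le2^{|\ell^*|}\exp(-pt/2)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
Suppose that $e_i>e^*$ at step $i$, and let $\cU=\{Q:\ell_i(Q)<\ell^*(Q)\}$. Every cube in $\cU$ is eligible in Step 3. Outside $\cU$, the weights of $\ell_i$ are at least those of $\ell^*$. Split the sum in \eqref{eq:dual} accordingly, and use Cauchy--Schwarz, \eqref{eq:rel} and \eqref{eq:eff}:
\[
e_i^2\le\eta(\cU)\|c\|_{(\ell_i)}+\eta\|c\|_{(\ell^*)}+e_i\zeta\le C_1\eta(\cU)(e_i+\zeta)+\tfrac12e_ie^* .
\]
Since $\zeta\le e^*<e_i$, we obtain $\eta(\cU)\ge e_i/(4C_1)>0$. The sampled cube therefore lies in $\cU$ with probability at least $\eta(\cU)^2/\eta^2\ge p$. By Lemma~\ref{lem:walk}, the incremented cube then lies in $\cU$ too.

Let $X_i=1$ if $e_i\le e^*$, or if step $i$ increments a cube at which $\ell_i<\ell^*$. Otherwise let $X_i=0$. Conditionally on the past, $X_i=1$ with probability at least $p$. Hence
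\[
\dE\,2^{-\sum_{i<t}X_i}\le(1-p/2)^t .
\]
If $e_t>e^*$, then $e_i>e^*$ for all $i<t$, by monotonicity. Each $X_i=1$ then decreases $\sum_Q(\ell^*(Q)-\ell_i(Q))_+$ by one, so $\sum_{i<t}X_i\le|\ell^*|$. Markov's inequality completes the proof.
\end{proof}

\subsection{A Convergence Result}

We now combine the three components.

\begin{theorem}[Instance optimality and convergence order]\label{thm:main}
Let Assumptions \ref{as:act} and \ref{as:graph} hold, and let $u^*\in H^s(D)$ and $\delta\in(0,1)$. Suppose that $n\ge C\log(2/\delta)$ and that the sample sizes satisfy \eqref{eq:samples}. The network $u_t$ computed in Section~\ref{sec:alg} has at most $nt$ neurons. With probability at least $1-\delta$, the following estimates hold simultaneously.

{\rm(a)} For all $m\ge1$ and all $t\ge C(m+\log(2/\delta))$,
\[
\|u_t-u^*\|_{s,D}\lesssim\sigma_m+\delta^{-1/2}\sigma_\infty .
\]

{\rm(b)} For all $(r,\tau)$ satisfying \eqref{eq:range} with $u^*\in B^r_{\tau,\infty}(D)$, and all $t\ge C'\log(2/\delta)$,
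\[
\|u_t-u^*\|_{s,D}\lesssim\big(t^{-(r-s)/d}+\delta^{-1/2}h^a\big)\|u^*\|_{B^r_{\tau,\infty}(D)} .
\]

Moreover, for every $u^*\in H^s(D)$, $\varepsilon>0$ and $\delta\in(0,1)$, there are $J$ and $t_0$ such that, under the same conditions on $n$, $N^I$ and $N^B$, we have $\sup_{t\ge t_0}\|u_t-u^*\|_{s,D}\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
The events of Theorems \ref{thm:rep} and \ref{thm:stat} each fail with probability at most $\delta/4$. The function $u^*-u^J$ does not depend on the collocation points. Hence Theorem~\ref{thm:stat}, Markov's inequality, \eqref{eq:tail} and \eqref{eq:rep} give
\[
\zeta\lesssim\delta^{-1/2}\|c\|_{(\lb)}\lesssim\delta^{-1/2}\sigma_\infty
\]
outside a further event of probability at most $\delta/4$.

Condition on a block and points outside these three events. For each $m\ge1$ choose $\ell^*$ with $|\ell^*|\le m$ and $E(\ell^*)=\sigma_m$. Apply Theorem~\ref{thm:growth} at the time
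\[
t_m=\big\lceil2p^{-1}\big(2m\log2+\log(4/\delta)\big)\big\rceil .
\]
Except with probability $2^{-m}\delta/4$, it gives $e_t\le e_{t_m}\lesssim\sigma_m+\zeta$ for all $t\ge t_m$. A union bound over $m$ and \eqref{eq:rel} prove (a).

Part (b) follows from (a) and Theorem~\ref{thm:approx}(a), with $m\simeq t$. For the last statement take $m=|\lb|$. Then $\sigma_m=\sigma_\infty\lesssim\|\Lambda u^*\|_{(\lb)}$. This bound is deterministic, and it tends to zero as $J\to\infty$ by \eqref{eq:ana1} and dominated convergence.
\end{proof}

To obtain \eqref{eq:intro}, fix $\delta$, take $n\simeq\log(2/\delta)$, $M=nt$ and $N^I=N^B=N$, and choose the largest $J$ allowed by \eqref{eq:samples}. Since $H^r\subset B^r_{2,\infty}$, a solution in $H^{s+\varepsilon}(D)$ with $\varepsilon<\kappa-d/2$ is computed with error $O(M^{-\varepsilon/d}+(N/\log N)^{-\varepsilon/d})$.

\begin{remark}[Comparison with trained networks]
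Let $v$ be a network of $m$ localized neurons as in Theorem~\ref{thm:approx}(b), with $\sum_i|\beta_i|\le m^b$ for some $b>0$ and $2^L\simeq m^{2b/\kappa}$. After $O(Jm^{1+2bd/\kappa}+\log(2/\delta))$ steps, the error is $\lesssim\|u^*-v\|_{s,D}+m^{-b}+\delta^{-1/2}\sigma_\infty$. For large $\kappa$, the algorithm thus nearly matches a global optimization over centers, scales and inner weights, while solving only linear problems.
\end{remark}

\begin{remark}[Two variants]
A fresh block may be drawn for each candidate if $n\ge C(J+\log(2/\delta))$. One applies Lemma~\ref{lem:block} with a union bound, lets $F$ and $P$ depend on $Q$, and assigns any one of these blocks to the remaining cubes. Also, if the exact loss is used in place of $\widehat\cL$, then \eqref{eq:stab} follows directly from the graph norm equivalence, and $\zeta\lesssim\sigma_\infty$. Theorem~\ref{thm:main} then holds without the factor $\delta^{-1/2}$, for arbitrary Hilbert residual spaces as in \cite{DWJ}.
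\end{remark}

\subsection{Optimality}

Parts (a)--(c) below use standard arguments with disjoint bumps (see, e.g., \cite{Novak}). Part (d) is a form of the known obstruction to approximating localized functions by ridge functions (\cite{KLM,YWang}). We include a direct proof in $H^s$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Assume \eqref{eq:range}. For each method of one of the following types, there is $u^*$ in the unit ball of $B^r_{\tau,\infty}(D)$ for which the $H^s(D)$ error satisfies the stated bound with probability at least $1/4$.
\begin{itemize}
\item[\rm(a)] The output lies in a random space of dimension at most $M$, whose law does not depend on $u^*$. The error is $\gtrsim M^{-a/d}$.
\item[\rm(b)] The output lies in one of a random list of $2^{LM}$ spaces of dimension at most $M$, where $L\ge1$. The law of the list does not depend on $u^*$, but the choice from it may. The error is $\gtrsim(LM)^{-(r-s)/d}$.
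\item[\rm(c)] The method knows $g$ and evaluates $f$ at no more than $N$ points, chosen adaptively or at random. The error is $\gtrsim N^{-a/d}$.
\item[\rm(d)] We have $d\ge2$, and the output is $\sum_{i=1}^M\rho_i(w_i^\top x)$ with arbitrary unit vectors $w_i$ and arbitrary $\rho_i\in H^s_{\rm loc}(\R)$. The error is $\gtrsim M^{-a/(d-1)}$.
\end{itemize}
\end{theorem}

Active sets are closed under taking parents. There are at most $2^{3^d+2^dt}$ such sets with at most $t$ cubes, as one sees by listing the roots and then the children of each member. Part (b) therefore shows that, for fixed $n$, no growth rule over these architectures improves the order $t^{-(r-s)/d}$. Choosing $M$ neurons freely from any pool of polynomial size could gain at most a power of $\log M$.

\begin{proof}
Fix $b\in C_c^\infty(\R^d)$ with $\partial_1^sb(0)=1$. For any $m$, the domain contains $m$ translates $b_1,\dots,b_m$ of $b(\cdot/\varrho)$ with disjoint supports, where $\varrho\simeq m^{-1/d}$. They are orthogonal in $H^s(D)$. Scaling and the description of Besov spaces by differences give
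\[
\|b_i\|_{s,D}\simeq\varrho^{d/2-s},\qquad\|b_i\|_{B^r_{\tau,\infty}}\lesssim\varrho^{d/\tau-r},\qquad\Big\|\sum_i\pm b_i\Big\|_{B^r_{\tau,\infty}}\lesssim\varrho^{-r}.
\]
After normalization in $B^r_{\tau,\infty}$, one bump has $H^s$ norm $\gtrsim\varrho^a$, and a signed sum has $H^s$ norm $\gtrsim\varrho^{r-s}$. Write $\bar b_i=b_i/\|b_i\|_{s,D}$.

(a) Take $m=4M$, and let $\Pi$ be the orthogonal projection onto the random space. Since $\sum_i\|\Pi\bar b_i\|_{s,D}^2\le M$, some $i$ has $\dE\|\Pi\bar b_i\|_{s,D}^2\le1/4$. With probability at least $1/2$, this $\bar b_i$ has distance at least $2^{-1/2}$ from the space.

(b) Let $v=\sum_i\pm\bar b_i$ with independent random signs. The unit sphere of a space of dimension at most $M$ has a $\frac12$-net of at most $5^M$ points. By Hoeffding's inequality, the projection onto this space satisfies
\[
\dP\big(\|\Pi v\|_{s,D}^2\ge m/2\big)\le5^Me^{-m/16}.
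\]
Take $m=\lceil CLM\rceil$. A union bound and Fubini's theorem give a choice of signs for which, with probability at least $1/2$, every listed space has distance at least $\|v\|_{s,D}/\sqrt2$ from $v$.

(c) Take $m=2N$ and run the method on zero data. For some $i$, it avoids the support of $b_i$ with probability at least $1/2$. On this event it returns the same output for the normalized solutions $b_i$ and $-b_i$, both of which have $g=0$. The error is $\gtrsim\varrho^a$ for at least one of them.

(d) After a translation, there is a ball $B$ centered at $0$ with $2B\subset D$. Let $\cP\subset L^2(B)$ be the polynomials of degree at most $m$, extended by zero. The integral of $p\in\cP$ over the slice $\{w_i^\top x=y\}$ is the volume of that slice of $B$ times a polynomial of degree at most $m$ in $y$. Hence the subspace $\cP_0$ on which all these integrals vanish, for all $i\le M$, has codimension at most $M(m+1)$.

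For a subspace $U\subset\cP$ with real orthonormal basis $(p_l)$, put
\[
\Psi_U(x)=\sum_l\int p_l(y)p_l(x+y)\,dy .
\]
This function is supported in $2B$ and satisfies $|\Psi_U|\le\dim U$. Its Fourier transform is $\widehat\Psi_U(\xi)=\sum_l|\hat p_l(\xi)|^2$, the squared norm of the projection of $e^{i\xi^\top x}$ onto $U$. In particular $0\le\widehat\Psi_U\le|B|$, and Plancherel's theorem gives
\[
\|\Psi_U\|_{0,\R^d}^2\le|B|\dim U\lesssim m^d .
\]
A translate of a ridge function is a ridge function in the same direction. Therefore $\Psi_{\cP_0}$ annihilates all locally integrable ridge functions in the directions $w_i$.

By Taylor's formula there is $c_0>0$ such that $\widehat\Psi_\cP\to|B|$ uniformly on $|\xi|\le c_0m$ as $m\to\infty$. Let $z=\partial_1^sb$ and $\varrho=A/m$. Since $(2\pi)^{-d}\int\hat z=z(0)=1$, we can fix $A$ so large that, for all large $m$,
\[
\int\Psi_\cP(x)z(x/\varrho)\,dx=(2\pi)^{-d}\int\widehat\Psi_\cP(m\xi/A)\,\hat z(\xi)\,d\xi\ge|B|/2 .
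\]
The difference $\Psi_\cP-\Psi_{\cP_0}$ is the function associated with the orthogonal complement of $\cP_0$. Replacing $\cP$ by $\cP_0$ thus changes the integral by at most $M(m+1)\varrho^d\|z\|_{L^1}$. This is at most $|B|/4$ for $m=\lceil CM^{1/(d-1)}\rceil$. Every sum $v$ of $M$ ridge functions therefore satisfies
\[
\tfrac14|B|\varrho^{-s}\le\int\Psi_{\cP_0}\,\partial_1^s\big(b(\cdot/\varrho)-v\big)\,dx\lesssim\varrho^{-d/2}\|b(\cdot/\varrho)-v\|_{s,D}.
\]
The bump does not depend on the directions. After normalization, its error is $\gtrsim\varrho^a\simeq M^{-a/(d-1)}$.
\end{proof}

\section{Summary}\label{sec:sum}

We have strengthened the qualitative convergence theorem of \cite{DWJ} to an instance optimality theorem for an adaptively grown RaNN. The estimate applies to the network that is actually computed from random neurons and random collocation points. On Besov classes it gives the optimal nonlinear order in the number of neurons, and the optimal order in the number of points up to a logarithm. For $\tau<2$ this is faster than any choice of sampling distribution made independently of the solution.

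The results concern the growth rule of Section~\ref{sec:alg}; the specific heuristics implemented in \cite{DWJ} remain unanalyzed. We assume a linear PDE and a smooth activation. The constants, including those in the conditions on $n$, $N^I$ and $N^B$, are not explicit and depend on $d$ and $\kappa$, and we report no numerical experiments. Each step solves a linear system with at most $nt$ unknowns and scores $O(nh^{-d})$ candidate neurons, so the cost is polynomial but not linear. Growth in large batches, local scoring, and extensions to nonlinear equations are natural next problems.

\end{document}
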